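# A POLYNOMIAL LOWER BOUND FOR PATH-FOLLOWING WITH ARBITRARY POINTWISE BARRIERS IN PLANAR STATE-CONSTRAINED ELLIPTIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic Neumann control problem with one pointwise state bound is studied on a smooth planar domain. It is shown that path-following cannot in general converge linearly in function space, whichever pointwise barrier or penalty function and whichever continuation in the Lavrentiev parameter are used. The methods covered start from a bounded multiplier, keep its mass bounded, and keep it within a fixed factor of some decreasing function of the slack. Each step either changes the multiplier by a bounded factor or follows an arc on which these properties persist. Among the bounds in $W^{2,p}$, $2<p<\infty$, whose multiplier charges the interior of the domain, a dense set requires at least $\tau^{-c/p}$ search directions to reduce the control error and the Lavrentiev parameter to $\tau$, for all small $\tau$. For a Baire-generic bound of this kind, the same holds along a sequence $\tau\downarrow0$. For rational barriers of order at least two, a polynomial worst-case bound is also obtained over the unit ball of every $C^m$. Conversely, admissible paths with polynomially many steps always exist.

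**Key words.** Elliptic optimal control, pointwise state constraints, Lavrentiev regularization, interior point method, path-following, lower complexity bound

**AMS subject classifications.** 49M15, 49M41, 90C51, 90C60

## 1. Introduction.

We study the number of path-following steps needed to solve

$$
(\mathrm P)\quad\begin{cases}\text{minimize}& J(y,u):=\frac12\|y-y_d\|^2+\frac\kappa2\|u-u_d\|^2\\ \text{subject to}& -\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\partial\Omega\\ \text{and}& y\ge y_a\ \text{ in }\Omega .\end{cases}
$$

Here $\Omega\subset\mathbb R^2$ is a bounded domain with smooth boundary, $\kappa>0$, and $y_d,u_d\in L^\infty(\Omega)$. The bound $y_a$ belongs to $W^{2,p}(\Omega)\subset C^1(\bar\Omega)$ for a fixed $p\in(2,\infty)$.

The multiplier of (P) is a measure. Meyer, Prüfert and Tröltzsch [7] therefore pass to the problem $(\mathrm P_\lambda)$, in which the state constraint is replaced by

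$$\lambda u+y\ge y_a,\qquad\lambda>0. \tag{1.1}$$

They compare an active set strategy with an interior point method. In their experiments the effort of the first grows as $\lambda\downarrow0$, while that of the second stays almost constant. For fixed $\lambda>0$, linear convergence of a short-step interior point method in function space is proved in [10], see also Weiser [13]. This suggests looking for a path-following method that reaches accuracy $\tau$ for (P) itself in $O(\log(1/\tau))$ steps.

Several paths have been proposed for (P). Schiela [11, 12] introduced rational barriers and proved convergence of path-following in function space. Kruse and Ulbrich [6] obtained complexity estimates for a smoothed constraint, and Hintermüller and Kunisch [5] followed the path of a quadratic penalty. Azmi and De Marchi [3] give recent upper bounds for logarithmic and power barriers under assumptions on the inner iterations. None of these results bounds the total number of steps for (P) by $O(\log(1/\tau))$.

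We prove that this is not a matter of finding the right barrier. There are fixed problems, and they are generic in $W^{2,p}$ among those with interior contact force, on which the number of steps is not bounded by any power of $\log(1/\tau)$. One and the same problem defeats all barrier and penalty functions. The function and the parameter $\lambda$ may be changed in every step, even with knowledge of the solution. Wide neighborhoods, higher-order correctors and extrapolation are allowed. The precise class of methods is given in Definition 2.1. It excludes methods that leave every neighborhood of the path or adapt the barrier in space, such as the plain active set strategy or augmented Lagrangian methods.

Lower bounds of a related kind are known in linear programming. The idea of counting the pieces of a curve that stays in a wide neighborhood is taken from Allamigeon et al. [1], and results for arbitrary self-concordant barriers are given in [2, 14]. These concern families of programs of growing dimension, on each of which the convergence is linear. That many constraints approximating a curved boundary can slow down an interior point method goes back to Powell [9]. For active set strategies, mesh dependence is analyzed by Papadopoulos and Hintermüller [8]. We know of no published lower bound for (P) that is independent of the barrier.

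The proof inserts a small configuration of contacts into the problem. Two contacts lie very close together and carry the same force on very different areas. A barrier that assigns different slacks to these two force densities tilts the state, as a short lever would. Consequently, once the tilt is moderately small, the barrier must be extremely steep between the two densities. A few weak contacts on perforated paraboloids work in this range of densities. They must then visit many distinct sites while the remaining tilt disappears.

**Notation.** By $\|\cdot\|$ and $(\cdot,\cdot)$ we denote norm and inner product of $L^2(\Omega)$, by $\|\cdot\|_q$ the $L^q$-norm, and by $|\omega|$ the total variation norm of a measure. Open discs are written $B(x,t)$. Let $A=-\Delta+1$ with Neumann conditions, and put

$$S=A^{-1},\qquad K=(I+\kappa A^2)^{-1}=S^2(\kappa+S^2)^{-1}.$$

The operator $S$ preserves positivity, and $S1=1$. By elliptic regularity and duality, for $2\le q<\infty$ the operators $S$ and $K$ map measures on $\bar\Omega$ boundedly into $L^q$ and $W^{2,q}$, respectively. They take weak-$*$ convergent sequences to strongly convergent ones.

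## 2. Optimality conditions and path-following.

Let $(y_0,u_0)$ be the solution of (P) without the state constraint. Then $u_0\in L^\infty(\Omega)$. Large constant controls are strictly feasible for (P). Hence, see Casas [4], its solution $\bar u$ is characterized by a unique measure $\bar\nu$ with

$$\bar u=u_0+(\kappa+S^2)^{-1}S\bar\nu,\qquad \bar s:=y_0+K\bar\nu-y_a, \tag{2.1}$$

$$\bar\nu\ge0,\qquad \bar s\ge0,\qquad \bar s=0\ \text{ on }\operatorname{supp}\bar\nu. \tag{2.2}$$

Conversely, let $(\bar\nu,\bar s)$ satisfy (2.2) with $\bar s\in W^{2,p}$. We call this a *complementary pair*. It defines through (2.1) a bound $y_a\in W^{2,p}$ and the associated solution.

Since $|\bar\nu|=(1+\kappa)\int(\bar u-u_0)$, the mass $|\bar\nu|$ is bounded in terms of $\|y_a\|_\infty$. Subtracting the conditions for two bounds gives

$$\kappa\|\bar u-\bar u'\|^2\le(|\bar\nu|+|\bar\nu'|)\,\|y_a-y_a'\|_\infty. \tag{2.3}$$

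It follows that $\bar\nu$ depends weak-$*$ continuously on $y_a$. Therefore

$$\mathcal O:=\{y_a\in W^{2,p}(\Omega)\mid\bar\nu(\Omega)>0\}$$

is a nonempty open set.

The methods considered here relax only the complementarity condition of $(\mathrm P_\lambda)$. The state equation and the equation

$$\kappa(u-u_d)+S(y-y_d)=(\lambda+S)\nu$$

are linear and hold after any full Newton step. An iterate is thus a pair $(\lambda,\nu)\in[0,1]\times L^2(\Omega)$ with $\nu\ge0$. Its control and its slack $s=\lambda u+y-y_a$ are

$$u=u_0+(\kappa+S^2)^{-1}(\lambda+S)\nu,\qquad s=y_0+\lambda u_0-y_a+(\kappa+S^2)^{-1}(\lambda+S)^2\nu. \tag{2.4}$$

Testing the second equation with $\nu$ and using $S1=1$, we get

$$\|\nu\|_1^2\le C\big((\nu,s)+C\|\nu\|_1\big). \tag{2.5}$$

**Definition 2.1.** Let $L\ge1$ and $0<\tau<1$. A pair $(\lambda,\nu)$ is *ordered* if $\|\nu\|_1\le L$ and, for all $x,x'$ outside a null set,

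$$s(x)>s(x')+\tau\quad\Longrightarrow\quad 1+\nu(x)\le L\,(1+\nu(x')). \tag{2.6}$$

A *move* is one of the following:

* a *jump* from an ordered pair $(\lambda,\nu)$ to an ordered pair $(\lambda^+,\nu^+)$ such that $L^{-1}\le(1+\nu^+)/(1+\nu)\le L$ a.e.;
* an *arc*, that is, a continuous curve of ordered pairs in $[0,1]\times L^2(\Omega)$.

An *$(L,\tau)$-run* is a finite chain of moves that starts with $\|\nu\|_\infty\le L$ and ends with $\lambda\le\tau$ and $\|u-\bar u\|\le\tau$. Its *dimension* is that of the linear span of all its multipliers. By $D(L,\tau)$ we denote the least dimension of an $(L,\tau)$-run, and $D=\infty$ if there is none.

A run of $k$ jumps or straight segments has dimension at most $k+1$. More generally, suppose that each iteration computes $d$ directions and then moves within the span of everything computed so far. Then the dimension is at most $1+dk$. Thus $D$ bounds the number of search directions from below.

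Condition (2.6) holds with $L=\gamma^2$ whenever

$$\gamma^{-1}g(s)\le\nu\le\gamma\,g(s)$$

for some nonincreasing function $g$. This includes the logarithmic barrier $g=\varepsilon/s$, the rational barriers $g=\varepsilon s^{-q}$, exponential weights $g=a\,e^{-s/\eta}$, and the penalty $g=a\max(-s,0)$. It also holds for the exact solutions of $(\mathrm P_\lambda)$. In these examples the mass bound follows from (2.5) as long as $(\nu,s)$ stays bounded above. The tolerance $\tau$ leaves room for small errors in the slack.

Newton steps for $\nu s^q=\varepsilon$ between points of such a neighborhood are jumps. Indeed, a possibly damped step toward a parameter not larger than $\varepsilon$ satisfies

$$\nu^+/\nu+q\,s^+/s\le1+q+\gamma.$$

Both ratios are positive, hence bounded above. If $\varepsilon^+/\varepsilon$ is bounded below, the neighborhood conditions then bound $\nu^+/\nu$ from below. For $q=1$, this covers the continuation method of [7], applied to (1.1), as long as its iterates stay in a neighborhood of the central path.

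**Theorem 2.2.** *Let $\Omega$, $\kappa$, $y_d$, $u_d$ and $p$ be as in Section 1, and consider the inequality*

$$D(L,\tau)\ge\tau^{-1/(300p)}. \tag{2.7}$$

*(i) For a dense set of bounds $y_a\in\mathcal O$ and every $L\ge1$, (2.7) holds for all sufficiently small $\tau$.*

*(ii) For a residual set of bounds $y_a\in\mathcal O$ and every $L\ge1$, (2.7) holds along a sequence $\tau\downarrow0$.*

The proof occupies Sections 3–5. We first turn jumps into curves.

**Lemma 2.3.** *For every $(L,\tau)$-run there is a continuous curve $(\lambda_t,\nu_t)$, $0\le t\le1$, with the same endpoints and with $\nu_t\ge0$ in the span of the multipliers of the run. For each $t$ there are functions $\nu_t'\ge0$, $w_t$ and $\tilde s_t$ such that*

$$\tilde s_t=y_0-y_a+K\nu_t+\lambda_t\Big(\frac2\kappa S\nu_t'+w_t\Big), \tag{2.8}$$

$$\|\nu_t\|_1,\ \|\nu'_t\|_1\le L,\qquad 1+\nu_t'\ge\frac{1+\nu_t}L,\qquad\|w_t\|_\infty\le C(L),$$

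*and (2.6) holds for $(\nu_t,\tilde s_t)$ with $L^3$ in place of $L$.*

*Proof:* For an ordered pair put $\tilde s=s-\lambda^2\nu/\kappa$ and $\nu'=\nu$. Since $(\kappa+S^2)^{-1}=(I-K)/\kappa$, formula (2.4) gives (2.8) with

$$w=u_0-\kappa^{-1}(\lambda+2S)K\nu.$$

If $1+\nu(x)>L(1+\nu(x'))$, then $s(x)\le s(x')+\tau$ and $\nu(x)>\nu(x')$. Hence $\tilde s(x)\le\tilde s(x')+\tau$. This settles arcs.

Across a jump, interpolate $\lambda$, $\nu$, $\tilde s$, $\lambda\nu'$ and $\lambda w$ linearly, taking $\nu_t'=\nu_t$ and $w_t=0$ if $\lambda_t=0$. Then $\nu_t$ and $\nu'_t$ are convex combinations of $\nu$ and $\nu^+$, which gives the stated bounds. If $1+\nu_t(x)>L^3(1+\nu_t(x'))$, the same inequality with factor $L$ holds at both ends of the jump. So $\tilde s(x)\le\tilde s(x')+\tau$ at both ends, and hence in between. ∎

## 3. A local configuration of contacts.

Let

$$\Phi(x)=\frac{|x|^2\log|x|}{8\pi\kappa},\qquad\Psi(x)=-\frac{\log|x|}{2\pi}.$$

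Then $\kappa\Delta^2\Phi=\delta_0=-\Delta\Psi$. Moreover, $\nabla\Phi(0)=0$ and $|D^3\Phi(x)|\le C/|x|$. Locally, $\nabla\Phi$ has modulus of continuity $Ct\log(1/t)$.

**Lemma 3.1.** *Let $\Omega'$ be open with $\overline{\Omega'}\subset\Omega$. Every measure $\omega$ on $\bar\Omega$ satisfies*

$$\|K\omega-\Phi*\omega\|_{C^3(\Omega')}+\|S\omega-\Psi*\omega\|_{L^\infty(\Omega')}\le C|\omega|.$$

*Proof:* In $\Omega$ we have

$$\kappa\Delta^2(K\omega-\Phi*\omega)=(2\kappa\Delta-1-\kappa)K\omega,\qquad \Delta(S\omega-\Psi*\omega)=S\omega.$$

The right-hand sides and the two differences are bounded in $L^3(\Omega)$ by $C|\omega|$. The claim follows from interior $W^{4,3}$ and $W^{2,3}$ estimates. ∎

The next lemma provides points at which the gradient detects every relevant local perturbation, including forces at these points themselves.

**Lemma 3.2.** *There are distinct points $z_1,\dots,z_n$ with $0<|z_i|<1$ and the following property. If*

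$$v=P+c_0\Phi-d\cdot\nabla\Phi+\sum_{i=1}^nc_i\Phi(\cdot-z_i),$$

*where $d\in\mathbb R^2$ and $P$ is a polynomial of degree at most two with $P(0)=0$, then*

$$\|P\|_{C^2(B(0,2))}+|d|+\sum_{i=0}^n|c_i|\le C\max_k|\nabla v(z_k)|.$$

*Proof:* For $n$ given points, let $T_n:\mathbb R^{n+8}\to\mathbb R^{2n}$ map the coefficients of $v$ to $(\nabla v(z_k))_k$. We must make $T_n$ injective. Start with nine arbitrary points.

Suppose that $n\ge9$ and that $v$ belongs to a nonzero element of $\ker T_n$. Applying $\Delta^2$ shows that $v$ is not constant. Since $2n>n+8$, there is a nonzero $a=(a_k)\in(\mathbb R^2)^n$ orthogonal to the range of $T_n$. The continuous function

$$\phi(z)=\sum_ka_k\cdot\nabla\Phi(z_k-z)$$

is not identically zero, again by applying $\Delta^2$.

Both $\nabla v$ and $\phi$ are analytic on the connected set $\mathbb R^2\setminus\{0,z_1,\dots,z_n\}$. Choose $z_{n+1}$ in this set and in the unit disc such that neither vanishes there. For an element of $\ker T_{n+1}$, pairing the first $n$ equations with $a$ gives $c_{n+1}\phi(z_{n+1})=0$. Thus $\ker T_{n+1}$ is a subspace of $\ker T_n$, and it does not contain $v$. After finitely many repetitions the kernel is trivial. ∎

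These points are fixed from now on. For a large integer $N$ we put

$$\theta=\frac1N,\quad F=(\log N)^{-1/2},\quad R=\theta^{-9},\quad r=\theta^{29p},\quad\tau_N=r^5.$$

In the plane of a variable $z$, define the disjoint discs

$$D_1=B\big((\theta^8,0),\theta^8/10\big),\qquad D_2=B(0,2\theta^{14}),$$

$$D_{ij}=B(z_i+\theta^5j,\,2\theta^{14}),\qquad 1\le i\le n,\quad j\in\mathbb Z^2,\ |j|\le N.$$

We call $Z_0=D_1\cup D_2$ the *lever*, $Z_i=\bigcup_jD_{ij}$ the $i$-th *cluster*, and the rest of $B(0,R)$ the *moat*. The *core* of a disc is the concentric disc of half the radius. The discs $D_1,D_2$ are given the height $0$, and $D_{ij}$ the height $\theta^{15}|j|^2$.

Using cutoff functions, choose a smooth $\sigma_N\ge0$ such that

* on each disc, $\sigma_N$ is at least the height of that disc, with equality on its core;
* $\sigma_N=\theta^{-19}$ on the moat, and $\sigma_N=0$ outside $B(0,2R)$;
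* $|D^k\sigma_N|\le C\theta^{-19-14k}$ for $k=0,1,2$.

This function vanishes on the support of

$$\mu_N=F\delta_{(\theta^8,0)}+F\delta_0+\theta^8\sum_{i=1}^n\delta_{z_i}.$$

Given $x_0\in\Omega$, we use the coordinate $z=(x-x_0)/r$. The image of a measure $\omega$ under this map is written $\hat\omega$, so masses are unchanged. A complementary pair *contains the configuration $N$ at $x_0$* if

$$\bar s(x_0+rz)=r^2\sigma_N(z)\quad\text{and}\quad\hat{\bar\nu}=\mu_N\qquad\text{on }B(0,3R).$$

The configuration is small. Since $rR\le\theta^{24p}$, we have

$$\big\|r^2\sigma_N\big((\cdot-x_0)/r\big)\big\|_{W^{2,p}}\le C\theta^{-47}(rR)^{2/p}\le C\theta,\qquad|\mu_N|\le CF. \tag{3.1}$$

## 4. Ordered pairs near the configuration.

In this section, $(\bar\nu,\bar s)$ contains the configuration $N$ at $x_0$, where

$$|\bar\nu|\le L,\qquad\operatorname{dist}(x_0,\partial\Omega)\ge1/L. \tag{4.1}$$

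We take $\tau=\tau_N$ and allow any bound $y_a\in W^{2,p}$ with

$$\|y_a-(y_0+K\bar\nu-\bar s)\|_\infty\le\tau_N^3. \tag{4.2}$$

Constants may depend on $L,\Omega,\kappa,p,y_d,u_d$, but not on $N$. We assume that $N$ is large in terms of these quantities.

Fix a point of a curve from Lemma 2.3 and drop the index $t$. With $\omega=\nu-\bar\nu$ and $x=x_0+rz$, define

$$E(z)=\frac{(K\omega)(x)}{r^2},\quad Q(z)=\frac2\kappa(S\nu')(x),\quad\sigma(z)=\frac{\tilde s(x)}{r^2},\quad h(z)=r^2(1+\nu(x)),\quad\Lambda=\frac\lambda{r^2}.$$

The density of $\hat\nu$ is $h-r^2$. By Lemma 2.3 and (4.2), outside a null set of $B(0,3R)$,

$$\sigma=\sigma_N+E+\Lambda\,(Q+O(1))+O(r^3), \tag{4.3}$$

$$\sigma(z)>\sigma(z')+r^3\quad\Longrightarrow\quad h(z)\le L^3h(z'). \tag{4.4}$$

We have $Q\ge0$. By Lemma 3.1, the mean of $Q$ over any core, or over the annulus $2R<|z|<3R$, is at most $C\log N$.

We shall repeatedly select a point at which two nonnegative functions are each at most three times their mean. Such points form a set of positive measure, so they can be chosen outside the exceptional null set.

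Finally, put

$$\xi_i=-\tfrac12\theta^{-10}\nabla E(z_i),\qquad i=1,\dots,n.$$

The following lemma shows that $\xi_i$ is the position of the contact within the $i$-th cluster.

**Lemma 4.1.** *Assume that*

$$\Lambda\le1\quad\text{and}\quad\max_i|\xi_i|\le N/2. \tag{4.5}$$

*Then $\hat\nu(D_2)\ge F/2$ and $\Lambda\le C\theta^{16}\log N$. Moreover, for $i=1,\dots,n$,*

$$\hat\nu(Z_i)\ge\theta^8/2,\qquad\sum_{|j-\xi_i|>1}\hat\nu(D_{ij})\le C\theta^{10}. \tag{4.6}$$

*Proof:* Assumption (4.5) gives $|\nabla E(z_i)|\le\theta^9$ for all $i$.

*(i) The density on the moat.* By Lemma 3.1, $\nabla K\omega$ has modulus of continuity $Ct\log(1/t)$ near $x_0$. Comparing with $z_1$, we obtain $|\nabla E|\le CR\log N$ on $B(0,3R)$. The oscillation of $E$ on this disc is therefore at most $C\theta^{-18}\log N$.

Select $\zeta_0$ with $2R<|\zeta_0|<3R$ such that $h(\zeta_0)\le CR^{-2}$ and $Q(\zeta_0)\le C\log N$. For $z$ in the moat, (4.3) yields

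$$\sigma(z)-\sigma(\zeta_0)\ge\theta^{-19}-C\theta^{-18}\log N>r^3.$$

Hence (4.4) implies

$$h\le CR^{-2}\quad\text{a.e. on the moat}. \tag{4.7}$$

*(ii) The forces on the lever and on the clusters.* Let $\omega_i$ be the restriction of $\hat\omega$ to $Z_i$ for $0\le i\le n$, and let $\omega_*$ be the remaining part of $\hat\omega$. By (4.7), for $|z|\le2$,

$$|D^3(\Phi*\omega_*)(z)|\le CR^{-2}\int_{B(0,R)}\frac{dz'}{|z-z'|}+\frac CR\le C\theta^9.$$

The function $r^{-2}\Phi(rz)-\Phi(z)$ is a quadratic polynomial. So Lemma 3.1 gives $|D^3(E-\Phi*\hat\omega)|\le Cr$ on $B(0,2)$. Consequently,

$$E=\text{const}+P+\sum_{i=0}^n\Phi*\omega_i+E_*,\qquad\|E_*\|_{C^2(B(0,2))}\le C\theta^9, \tag{4.8}$$

where $P$ has degree at most two and $P(0)=0$.

Put $c_i=\omega_i(Z_i)$ and $d=\int z\,d\omega_0$. Since $\nu\ge0$, we have $|\omega_i|\le2\theta^8+|c_i|$ for $i\ge1$. The lever lies in $B(0,2\theta^8)$, and $Z_i\subset B(z_i,2\theta^4)$. Let $v$ be the function of Lemma 3.2 with these coefficients. Taylor expansion gives

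$$|\nabla E(z_k)-\nabla v(z_k)|\le C\theta^9+C\theta^{16}+C\theta^4\log N\sum_{i=1}^n(\theta^8+|c_i|).$$

The logarithm accounts for the term $i=k$, where we use $|\nabla\Phi|\le C\theta^4\log N$ on $B(0,4\theta^4)$. Applying Lemma 3.2 and absorbing the terms with $|c_i|$, we find

$$\|P\|_{C^2(B(0,2))}+|d|+\sum_{i=0}^n|c_i|\le C\theta^9. \tag{4.9}$$

In particular, $\theta^8/2\le\hat\nu(Z_i)\le2\theta^8$ for $i\ge1$.

The first component of $d$ equals

$$\theta^8\big((1+\beta)\hat\nu(D_1)-F\big)+O(\theta^{14})$$

with some $|\beta|\le1/10$. Thus $\hat\nu(D_1)\le\frac{10}9F+C\theta$. Since $\hat\nu(D_1)+\hat\nu(D_2)=2F+c_0$, it follows that $\hat\nu(D_2)\ge F/2$.

We record two more consequences of (4.8) and (4.9). On $B(0,2\theta^8)$, every term of (4.8) has gradient $O(\theta^8\log N)$. Hence

$$\operatorname{osc}_{Z_0}E\le C\theta^{16}\log N. \tag{4.10}$$

On $B(z_i,2\theta^4)$, the term $\Phi*\omega_i$ has gradient $O(\theta^{12}\log N)$. All other terms have second derivatives $O(\theta^8)$ there. For the lever term this follows by expanding in $c_0$ and $d$. Hence

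$$E(z)=E(z_i)+\nabla E(z_i)\cdot(z-z_i)+O(\theta^{16}\log N)\quad\text{on }Z_i. \tag{4.11}$$

*(iii) The lever.* Select $\zeta_1$ in the core of $D_1$ such that

$$h(\zeta_1)\le C\theta^{-16},\qquad\int\log\Big(1+\frac{2\theta^8}{|\zeta_1-z|}\Big)\,d\hat\nu'(z)\le C.$$

This is possible because the mean of the integrand over $\zeta_1$ in the core is bounded uniformly in $z$. Since $\hat\nu(D_2)\ge F/2$, we can also select $\zeta_2\in D_2$ with $h(\zeta_2)\ge cF\theta^{-28}$. Then (4.4) forces

$$\sigma(\zeta_2)\le\sigma(\zeta_1)+r^3. \tag{4.12}$$

By Lemma 3.1,

$$Q(\zeta_2)-Q(\zeta_1)=\frac1{\pi\kappa}\int\log\frac{|\zeta_1-z|}{|\zeta_2-z|}\,d\hat\nu'(z)+O(1).$$

On $D_2$ the integrand is at least $5\log N$, and

$$\hat\nu'(D_2)\ge\hat\nu(D_2)/L-r^2|D_2|\ge F/(4L).$$

Elsewhere the integrand is at least $-\log(1+2\theta^8/|\zeta_1-z|)$. Therefore

$$Q(\zeta_2)-Q(\zeta_1)\ge c\sqrt{\log N}-C.$$

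For large $N$ this exceeds the $O(1)$ terms in (4.3) by at least one. As $\sigma_N(\zeta_1)=0\le\sigma_N(\zeta_2)$, formulas (4.3) and (4.10) give

$$\sigma(\zeta_1)-\sigma(\zeta_2)\le C\theta^{16}\log N-\Lambda.$$

Together with (4.12), this proves

$$\Lambda\le C\theta^{16}\log N,\qquad|\sigma(\zeta_1)-\sigma(\zeta_2)|\le C\theta^{16}\log N. \tag{4.13}$$

*(iv) The clusters.* Fix $i$ and put

$$q_j=E(z_i)+\theta^5\nabla E(z_i)\cdot j+\theta^{15}|j|^2=\text{const}+\theta^{15}|j-\xi_i|^2.$$

By (4.3), (4.11), (4.13) and $Q\ge0$, we have

$$\sigma\ge q_j-C\theta^{16}\log N\quad\text{a.e. on }D_{ij}.$$

Let $j^*$ be a lattice point nearest to $\xi_i$. Then $|j^*|\le N$ and $|j^*-\xi_i|^2\le1/2$. Since $\hat\nu(Z_i)\le2\theta^8$, we can select $\zeta$ in the core of $D_{ij^*}$ with $h(\zeta)\le C\theta^{-20}$ and $Q(\zeta)\le C\log N$. Then $h(\zeta_2)>L^3h(\zeta)$. Using (4.4), and then (4.3), (4.11) and (4.13), we get

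$$\sigma(\zeta_2)\le\sigma(\zeta)+r^3\le q_{j^*}+C\theta^{16}\log^2N.$$

If $|j-\xi_i|>1$, then $q_j\ge q_{j^*}+\theta^{15}/2$. By (4.13) it follows that

$$\sigma\ge\sigma(\zeta_1)+\tfrac12\theta^{15}-C\theta^{16}\log^2N>\sigma(\zeta_1)+r^3\quad\text{a.e. on }D_{ij}.$$

Now (4.4) gives $h\le C\theta^{-16}$ on these discs. Their total area is at most $CN^2\theta^{28}=C\theta^{26}$, and (4.6) follows. ∎

## 5. Proof of the lower bound.

**Lemma 5.1.** *For every $L$ there is $N_0$ with the following property. Let $(\bar\nu,\bar s)$ contain a configuration $N\ge N_0$, and assume (4.1) and (4.2). Then $D(L,\tau_N)\ge N/12$.*

*Proof:* Write $\tau=\tau_N$, take an $(L,\tau)$-run, and consider its curve from Lemma 2.3. The quantities $\Lambda$ and $\xi_i$ depend continuously on $t$.

*(i) The endpoint.* By (2.3) and (4.2), the optimal control for $y_a$ differs by $O(\tau^{3/2})$ from the control (2.1) defined by $\bar\nu$. At $t=1$, formula (2.4) therefore gives

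$$\|(\lambda+S)\nu-S\bar\nu\|\le C\tau.$$

Apply the contraction $(I+\lambda A)^{-1}$, which maps $(\lambda+S)\nu$ to $S\nu$. Since $D(A^{2/3})\subset H^{4/3}(\Omega)\subset C(\bar\Omega)$, duality yields $\|A^{1/3}S\bar\nu\|\le C$. By the spectral theorem,

$$\|(I+\lambda A)^{-1}S\bar\nu-S\bar\nu\|\le C\lambda^{1/3}\le C\tau^{1/3}.$$

Hence $\|S\omega\|\le C\tau^{1/3}$. Interpolation with $\|S\omega\|_4\le C$ gives $\|S\omega\|_{16/7}\le C\tau^{1/4}$, and elliptic regularity gives $\|\nabla K\omega\|_\infty\le C\tau^{1/4}$. Thus $|\nabla E(z_i)|\le Cr^{1/4}\le C\theta^{14}$. In particular,

$$\max_i|\xi_i(1)|\le N/4,\qquad\Lambda(1)\le r^3.$$

*(ii) The last entry into (4.5).* Let $t_0$ be the least $t$ such that (4.5) holds on $[t,1]$. At $t=0$ we have $\hat\nu(D_2)\le Lr^2|D_2|<F/2$. By Lemma 4.1, this implies $t_0>0$. The same lemma gives $\Lambda(t_0)<1$. By the minimality of $t_0$, there is thus an index $i$ with $|\xi_i(t_0)|=N/2$.

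*(iii) Linear independence.* For $l=0,\dots,\lfloor N/12\rfloor$, choose $t^l\in[t_0,1]$ with $|\xi_i(t^l)|=N/4+3l$. Let $W_l$ be the union of the discs $D_{ij}$ with $|j-\xi_i(t^l)|\le1$. These sets are pairwise disjoint.

By (4.6), the matrix $\big(\hat\nu_{t^l}(W_{l'})\big)_{l,l'}$ has diagonal entries at least $\theta^8/4$. Its off-diagonal row sums are at most $C\theta^{10}$. The matrix is therefore invertible, and the multipliers $\nu_{t^l}$ are linearly independent. They all lie in the span of the multipliers of the run. ∎

*Proof of Theorem 2.2:* (i) Let $y_a\in\mathcal O$, with pair $(\bar\nu,\bar s)$, and let $x_*\in\Omega\cap\operatorname{supp}\bar\nu$. Then $\bar s(x_*)=0$ and $\nabla\bar s(x_*)=0$.

We first clear a disc around $x_*$. For small $\delta$, let $0\le\chi\le1$ be a standard cutoff function that equals one on $B(x_*,2\delta)$ and is supported in $B(x_*,4\delta)$. Put $s^\circ=(1-\chi)\bar s$. Morrey's inequality gives

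$$\|\bar s-s^\circ\|_{W^{2,p}}\le C\|D^2\bar s\|_{L^p(B(x_*,4\delta))}\to0\quad\text{as }\delta\downarrow0.$$

Let $\nu^\circ$ arise from $\bar\nu$ by moving the mass of $B(x_*,\delta)$ to one point of its boundary. Then $\nu^\circ\to\bar\nu$ weak-$*$, so $K\nu^\circ\to K\bar\nu$ in $W^{2,p}$. The pair $(\nu^\circ,s^\circ)$ is complementary, and both components vanish on $B(x_*,\delta)$.

For every $k\ge k_0$, we now add to this pair the configuration $N_k=2^{2^k}$ at the point $x_*+(2^{-k},0)$. For large $k_0$, the associated discs of radius $3Rr$ are disjoint and lie in $B(x_*,\delta)$. By (3.1), the added slacks are summable in $W^{2,p}$ and the added measures are summable in total variation. Both sums tend to zero as $k_0\to\infty$.

We obtain a complementary pair that contains all these configurations. Its bound $y_a^*$ belongs to $\mathcal O$ and is as close to $y_a$ as we wish.

Since $D$ is nonincreasing in $L$, we may take $L$ so large that (4.1) holds for all these configurations. Let $\tau$ be small, and choose $k$ with

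$$N_k^{-290p}=\tau_{N_{k+1}}<\tau\le\tau_{N_k}.$$

Every $(L,\tau)$-run is an $(L,\tau_{N_k})$-run. For the bound $y_a^*$, Lemma 5.1 gives

$$D(L,\tau)\ge N_k/12\ge\tau^{-1/(290p)}/12.$$

This implies (2.7) for all sufficiently small $\tau$.

(ii) For $l\in\mathbb N$, consider the bounds in $\mathcal O$ for which (2.7) holds with $L=l$ and some $\tau\le1/l$. Let $\mathcal U_l$ be the interior of this set. Lemma 5.1 permits the perturbations (4.2), so $\mathcal U_l$ contains every bound $y_a^*$ constructed in (i). Hence $\mathcal U_l$ is open and dense in $\mathcal O$. By the monotonicity of $D$ in $L$, every element of $\bigcap_l\mathcal U_l$ has the asserted property. ∎

**Remark 5.2.** The theorem includes runs with constant $\lambda$. For a bound as in (i) and any $a\in(0,1]$, a run for $(\mathrm P_\lambda)$ that comes within $\lambda^a$ of $\bar u$ has dimension at least $\lambda^{-a/(300p)}$ when $\lambda$ is small. At such accuracies, the insensitivity to $\lambda$ observed in [7] cannot hold for all problems in function space.

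## 6. Smooth bounds and an upper estimate.

Rational barriers are homogeneous. For them, no norm of the bound in $C^m$ can restore a uniform linear rate.

**Theorem 6.1.** *Let $y_d=u_d=0$, $q\ge2$, $\gamma>1$ and $m\in\mathbb N$. For each $\tau$ in a sequence tending to zero, there is a bound $y_a\in C^\infty(\bar\Omega)$ with $\|y_a\|_{C^m}\le1$ and the following property. Suppose that pairs $(0,\nu_k)$ with positive slacks $s_k$, and parameters $\varepsilon_k$ with $\varepsilon_0=1$, satisfy*

$$\frac1\gamma\le\frac{\varepsilon_{k+1}}{\varepsilon_k}\le1,\qquad\frac1\gamma\le\frac{\nu_ks_k^q}{\varepsilon_k}\le\gamma,\qquad\frac1\gamma\le\frac{\nu_{k+1}}{\nu_k}\le\gamma.$$

*Then $\|u_k-\bar u\|\le\tau$ implies $k\ge\tau^{-1/(2500m)}$.*

*Proof:* Take $p=3$, a bound $y_a^*$ as constructed in Section 5, and a large $N$ among its configurations. Extension and mollification give a smooth $\psi$ with

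$$\|\psi-y_a^*\|_\infty\le\tau_N^3,\qquad\|\psi\|_{C^1}\le C,\qquad\|\psi\|_{C^m}\le\tau_N^{-4m}.$$

Put $\beta=\tau_N^{4m}$, $y_a=\beta\psi$ and $\tau=\tau_N^{5m}$.

Suppose that $\|u_k-\bar u\|\le\tau$. Divide controls, multipliers and slacks by $\beta$, and the parameters by $\beta^{q+1}$, keeping the notation. We obtain a sequence for the bound $\psi$ with $\varepsilon_0\ge1$, whose $k$-th control has error at most $\tau_N$.

Let $k'$ be the first index with $\varepsilon_{k'}\le1$, or $k'=k$ if there is no such index up to $k$. Then $\varepsilon_{k'}\ge1/\gamma$. Whenever $\varepsilon_l\le1$, we have $(\nu_l,s_l)\le C\|\nu_l\|_1^{1-1/q}$, so (2.5) bounds $\|\nu_l\|_1$. Also $\|\nu_k\|_1=(1+\kappa)\int u_k\le C$. Hence the masses are bounded for $k'\le l\le k$.

In particular, $s_{k'}$ is bounded in $C^1(\bar\Omega)$, and $\varepsilon_{k'}\int s_{k'}^{-q}\le C$. Since $q\ge2$, this implies $s_{k'}\ge c$ and $\varepsilon_{k'}\le C$. Therefore $\|\nu_{k'}\|_\infty\le C$.

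The pairs from $k'$ to $k$ thus form an $(L,\tau_N)$-run, with $L$ independent of $N$. Lemma 5.1 yields $k+1\ge N/12$. As $\tau=N^{-2175m}$, the assertion follows for large $N$. ∎

Finally, we show that runs exist and that the growth of $D$ is at most polynomial.

**Theorem 6.2.** *For every $y_a\in W^{2,p}(\Omega)$ there are $L$ and $C$ such that, for all $\tau\le1/2$, some $(L,\tau)$-run consists of at most $C\tau^{-1}\log^{3/2}(1/\tau)$ jumps.*

*Proof:* Let $\lambda=0$, $0<\eta\le1/2$ and $\ell=\log(1/\eta)$. The minimizer of $J+\eta\int e^{-s/\eta}$ has the form (2.4) with $\nu=e^{-s/\eta}$, so (2.6) holds. Since $\nu s\le\eta$, estimate (2.5) bounds $\|\nu\|_1$. Hence $s$ is bounded in $C^1(\bar\Omega)$.

Thus $\nu$ varies by a bounded factor on discs of radius $\eta$. This gives $\nu\le C\eta^{-2}$ and $s\ge-C\eta\ell$. It follows that

$$\int\nu s^2\le C\eta^2\ell^2,\qquad\kappa\|u-\bar u\|^2\le\langle\nu-\bar\nu,s-\bar s\rangle\le C\eta\ell.$$

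The operator $v\mapsto v+\eta^{-1}K(\nu v)$ on $C(\bar\Omega)$ is an injective compact perturbation of the identity. By the implicit function theorem, the path is differentiable in $\eta$, with

$$\dot s=K\dot\nu,\qquad\dot\nu=\nu\,(s/\eta^2-\dot s/\eta).$$

Young's inequality gives

$$\|\dot s\|_\infty^2\le C(\dot\nu,K\dot\nu)=C(\dot\nu,\dot s)\le C\eta^{-3}\int\nu s^2\le C\ell^2/\eta.$$

Since $|s|\nu/(1+\nu)\le C\eta\ell$, we obtain

$$\|\partial_\eta\log(1+\nu)\|_\infty\le C\ell\,\eta^{-3/2}.$$

The path from $1/2$ to $\eta$ can therefore be divided into at most $C\ell\eta^{-1/2}$ jumps with ratio at most two. It remains to choose $\eta$ such that $\eta\ell$ is a small multiple of $\tau^2$. ∎

**Remark 6.3.** For the bounds in Theorem 2.2(i) and large $L$, the quantity $\log D(L,\tau)$ is thus of exact order $\log(1/\tau)$. The exponent in (2.7) has not been optimized and says nothing about iteration counts at practical accuracies. We do not determine the best exponent. Nor do we decide whether a single smooth bound defeats all barriers, or whether Theorem 2.2 holds in three dimensions.

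## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[2] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186, 2022.

[3] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[4] E. Casas. Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.*, 24:1309–1318, 1986.

[5] M. Hintermüller and K. Kunisch. Feasible and noninterior path-following in constrained minimization with low multiplier regularity. *SIAM J. Control Optim.*, 45:1198–1221, 2006.

[6] F. Kruse and M. Ulbrich. A self-concordant interior point approach for optimal control with state constraints. *SIAM J. Optim.*, 25:770–806, 2015.

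[7] C. Meyer, U. Prüfert, and F. Tröltzsch. On two numerical methods for state-constrained elliptic control problems. *Optim. Methods Softw.*, 22:871–899, 2007.

[8] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[9] M. J. D. Powell. On the number of iterations of Karmarkar's algorithm for linear programming. *Math. Program.*, 62:153–197, 1993.

[10] U. Prüfert, F. Tröltzsch, and M. Weiser. The convergence of an interior point method for an elliptic control problem with mixed control-state constraints. *Comput. Optim. Appl.*, 39:183–218, 2008.

[11] A. Schiela. Barrier methods for optimal control problems with state constraints. *SIAM J. Optim.*, 20:1002–1031, 2009.

[12] A. Schiela. An interior point method in function space for the efficient solution of state constrained optimal control problems. *Math. Program.*, 138:83–114, 2013.

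[13] M. Weiser. Interior point methods in function space. *SIAM J. Control Optim.*, 44:1766–1786, 2005.

[14] M. Zong, Y. T. Lee, and M.-C. Yue. Short-step methods are not strongly polynomial-time. arXiv:2201.02768, 2022.
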